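# Optimal Sample Complexity of Chance Constrained Optimization in Environments with Unknown Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the scenario approach when each scenario is drawn independently from a different distribution and the decision must be safe under the next one. Existing guarantees need past distributions to be close to the next one, and they enlarge every scenario to a ball. We show that neither is needed when the distributions follow a dynamical law, even an unknown one. Suppose that they satisfy a linear recurrence of order $K$. This allows cycles with arbitrary frequencies, transients and Markov evolutions, of any size and speed. For a convex problem in $d$ variables, the ordinary scenario solution then has risk at most $\epsilon$, with confidence $1-\beta$, after
$$O\Big(\frac{d+\ln(1/\beta)}{\epsilon}\,K\min\Big\{K,\ \ln\frac{eK}{\epsilon}\Big\}\Big)$$
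scenarios. For $\epsilon\le\min\{1/K,1/10\}$ this is optimal among all methods, up to an absolute constant. The guarantee extends to non-convex problems and to laws that hold only approximately. We also determine, up to logarithms, the number of scenarios needed to match the optimal cost. The main tool is an extrapolation inequality for bounded recurrent sequences, proved by comparing volumes.

## I. Introduction

A chance-constrained optimization (CCO) problem asks for the cheapest decision that violates an uncertain constraint with probability at most $\epsilon$. The usual solution methods are safe approximation [1], sample average approximation [2] and the scenario approach [3]–[5]. The last of these enforces the constraint on every observed scenario. For a convex problem in $d$ variables, $O((d+\ln(1/\beta))/\epsilon)$ independent and identically distributed (i.i.d.) scenarios give risk $\epsilon$ with confidence $1-\beta$ [4].

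Scenarios collected over time are rarely identically distributed. Yan, Parise and Bitar [6] treated this problem for sample average approximation, and Shukla, Zhang and Xie [7] treated it for the scenario approach. Both papers enlarge each scenario to a ball of radius $r$. A scenario whose distribution is at Wasserstein distance $\rho$ from the target then contributes a factor $1-(\epsilon-\rho/r)_+$ to the failure bound of [7]. It contributes nothing unless $r>\rho/\epsilon$. The distance between distributions is also what controls the results on ambiguous chance constraints [8], out-of-distribution certificates [9], nonstationary robust optimization [10] and learning under drift [11]–[14].

Distance is a poor description of the energy systems that motivate [7]. Cycles and transients move the distributions of wind, sunlight and demand far and quickly, but they do so according to a law. The authors of [7] close by asking for other models of the scenario-generating distributions. We ask whether the existence of a law is enough, when the decision maker knows nothing about it.

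### A. Summary of Contributions

We show that it is enough, and that the sample complexity is determined by the order $K$ of the law.

1. The ordinary scenario approach needs only $O(K\min\{K,\ln(eK/\epsilon)\})$ times its i.i.d. sample size (Theorem 1 and Corollary 1). It uses no radius, window or weights, and it does not need $K$. An a posteriori version holds for non-convex problems (Theorem 2).
2. Every method needs a factor $\Omega(K\min\{K,\ln(1/\epsilon)\})$ (Theorem 3).
3. Matching the optimal cost with excess risk $\eta$ takes $K(K+d)/\eta^2$ scenarios, up to logarithms (Theorem 4). Feasibility is therefore nearly linear in $K$, while optimality is quadratic.

Approximate laws are also covered. This gives the optimal rate for smooth drift of every order, and bounds for nonlinear stochastic systems that do not depend on a mixing time.

The proof bounds the next value of a recurrent sequence by the sum of its past values. This is a problem of Turán type. The classical inequalities lose a factor $K$ when the sequence is controlled on both sides of the point of interest [15], and a factor $K^2$ when it is controlled on one side [16], [17]. We recover a nearly linear factor from one side by using the fact that future probabilities cannot exceed one.

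Section II states the problem, Section III contains the results, and Section IV gives examples. We write $[N]=\{1,\dots,N\}$ and $(u)_+=\max\{u,0\}$. The symbols $c_0$ and $C$ denote positive absolute constants, which may change between statements.

## II. Chance Constrained Optimization with Time-Varying Distributions

Let $\chi\subseteq\mathbb R^d$ be the decision set, let $\Xi$ be a Borel subset of a finite-dimensional normed space, and let $f:\chi\times\Xi\to\mathbb R$. An *environment* is a sequence $(\mathbb P_t)_{t\ge1}$ of distributions on $\Xi$. As in [6], [7], we observe independent scenarios $\xi_t\sim\mathbb P_t$ for $t\in[N]$.

**Definition 1 (Risk).** The risk of $x$ at time $t$ is $\mathbb V_t(x)=\mathbb P_t(f(x,\xi)>0)$.

The CCO problem is to minimize $c^\top x$ over $\chi$ subject to $\mathbb V_{N+1}(x)\le\epsilon$. Fix a radius $r\ge0$ and put
$$\mathcal X^r_\xi=\{x\in\chi: f(x,\xi')\le0\text{ for all }\xi'\in\Xi\text{ with }\|\xi'-\xi\|\le r\},\qquad \mathbb V^r_t(x)=\mathbb P_t(x\notin\mathcal X^r_\xi).$$
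For $I\subseteq[N]$, the robust scenario problem is
$$\mathrm{RSP}(I):\qquad\min_{x\in\chi}\ c^\top x\quad\text{s.t.}\quad x\in\mathcal X^r_{\xi_t}\ \text{ for all }t\in I .$$
The choice $r=0$ is the ordinary scenario approach. We allow $r>0$ only to handle Wasserstein errors in the law.

**Assumption 1 (Well-posedness).** Order the decisions by cost, breaking ties lexicographically. For every finite family of scenarios, including the empty family, the feasible set has a least element. All sets and maps below are measurable.

We write $x_I$ for this solution of $\mathrm{RSP}(I)$, and $x^*=x_{[N]}$. Since the feasible sets are nested,
$$B\subseteq R\subseteq I\ \text{ and }\ x_B=x_I\quad\Longrightarrow\quad x_R=x_I. \tag{1}$$

**Definition 2 (Invariant set [5], [7]).** A set $B\subseteq I$ is invariant for $I$ if $x_B=x_I$. The least size of an invariant set for $[N]$ is denoted by $s$.

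**Assumption 2 (Convexity).** The set $\chi$ is convex, and $f(\cdot,\xi)$ is convex for every $\xi$.

**Proposition 1 ([3]).** Under Assumptions 1 and 2, every $I$ has an invariant set of size at most $d$.

*Proof.* The decisions that strictly precede $x_I$ form a convex set. This set and the sets $\mathcal X^r_{\xi_t}$, $t\in I$, have no common point. By Helly's theorem, some subfamily of at most $d+1$ sets has no common point. It includes the first set, because all the others contain $x_I$. Its remaining members give an invariant set. ∎

## III. Scenario Approach in Environments with Unknown Dynamics

**Definition 3 (Order).** An environment has order $K\ge1$ if, for some real numbers $a_1,\dots,a_K$,
$$\mathbb P_t=a_1\mathbb P_{t-1}+\dots+a_K\mathbb P_{t-K}\qquad\text{for all }t>K. \tag{2}$$
The *roots* of the recurrence are those of $u^K-a_1u^{K-1}-\dots-a_K$.

Every environment of period $K$ has order $K$. A mixture of arbitrarily many regimes has order $2k+1$ if its weights are combinations of a constant and of sinusoids with $k$ frequencies. The output distributions of a hidden Markov chain with $K$ states have order $K$, by the Cayley–Hamilton theorem.

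We next allow errors in the law. For a finite signed measure $\nu$, let
$$\|\nu\|_r=\sup_\psi\Big|\int\psi\,d\nu\Big|,$$
where $\psi:\Xi\to[0,1]$ is $1/r$-Lipschitz if $r>0$ and measurable if $r=0$. For probability measures, $\|\mathbb P-\mathbb P'\|_r$ is at most the total variation distance. For $r>0$ it is also at most $d_{\mathrm W}(\mathbb P,\mathbb P')/r$, where $d_{\mathrm W}$ is the 1-Wasserstein distance.

We continue the lettering of Models A and B in [7]. Each new model has parameters $(n,K,\tau)$ with $n\in[N]$, and refers to the window $W_n=\{N+1-n,\dots,N+1\}$.

**Definition 4 (Model C).** There are vectors $z_t\in\mathbb R^K$ and finite signed measures $\mu_{h,k}$ such that
$$\Big\|\mathbb P_{t+h}-\sum_{k=1}^Kz_{t,k}\,\mu_{h,k}\Big\|_r\le\tau\qquad\text{for }t\in W_n,\ 0\le h\le n .$$

Thus the environment has a $K$-dimensional state, from which forecasts are made by a linear rule that depends only on the horizon $h$.

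**Definition 5 (Model D).** There are finite signed measures $\mathbb Q_t$, $t\in W_n$, with $\|\mathbb P_t-\mathbb Q_t\|_r\le\tau$. On $W_n$ they satisfy a recurrence of order $K$ whose roots lie in the closed unit disc.

Model D allows polynomial trends and says nothing about times after $N+1$. Models A and B of [7] bound the Wasserstein distances between the $\mathbb P_t$. They are instances of Model D with $K=1$, $\mathbb Q_t=\mathbb P_{N+1}$ and $\tau=\rho/r$, where $\rho$ is the largest such bound on the window.

**Proposition 2.** An environment of order $K$ satisfies both models with parameters $(N,K,0)$.

*Proof.* Let $\sum_{k=1}^Kz_{t,k}u^{k-1}$ be the remainder of $u^{t-1}$ modulo the characteristic polynomial. Then $\mathbb P_{t+h}=\sum_kz_{t,k}\mathbb P_{k+h}$, which is Model C.

For Model D, take a recurrence of least order, with polynomial $A$, and let $\lambda$ be a root. Apply $A(u)/(u-\lambda)$ to $(\mathbb P_t)$, with $u$ acting as the forward shift. The result has the form $\lambda^{t-1}\nu$ for a complex measure $\nu$. We have $\nu\ne0$, since otherwise the real part of this quotient would give a shorter recurrence. The result is also bounded in total variation, so $|\lambda|\le1$. Adding zero roots brings the order up to $K$. ∎

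Some condition on the future or on the roots is necessary. An event of probability $\lambda^{t-N-1}$, with $\lambda$ large, follows a first-order law until time $N+1$ and is almost never observed. Definition 3 excludes it because its next probability would exceed one. Lemma 2 below makes this observation quantitative.

### A. Convex Scenario Problems

We first bound the sum of the past risks. The argument is the random subsampling idea of Clarkson and Shor [18], used for stable compression in [19]. It needs neither identical distributions nor convexity.

**Lemma 1.** Under Assumption 1, in any environment, with probability at least $1-\beta$,
$$\sum_{t=1}^N\mathbb V^r_t(x^*)\le3s+2\ln(1/\beta).$$

*Proof.* Fix a total order on the subsets of $[N]$ in which smaller sets come first. Let $B(I)$ be the first invariant set for $I$, and put $B^*=B([N])$, so that $|B^*|=s$.

Fix $B\subseteq R\subseteq[N]$ and suppose that $B^*=B$. By (1), $x_R=x^*$. Every invariant set for $R$ is then invariant for $[N]$, so $B(R)=B$. Moreover, $x_B\in\mathcal X^r_{\xi_t}$ for all $t\notin R$. Given the scenarios in $R$, this last event has probability
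$$\prod_{t\notin R}\big(1-\mathbb V_t^r(x_B)\big)\le\exp\Big(-\sum_{t\notin R}\mathbb V_t^r(x_B)\Big).$$
Therefore
$$\mathbb E\Big[\mathbf 1\{B^*=B\}\exp\sum_{t\notin R}\mathbb V_t^r(x^*)\Big]\le\Pr(B(R)=B).$$
Summing over $B\subseteq R$ gives
$$\mathbb E\Big[\mathbf 1\{B^*\subseteq R\}\exp\sum_{t\notin R}\mathbb V_t^r(x^*)\Big]\le1 .$$

Now average over a uniformly random subset $R$. Given the scenarios, $R$ contains $B^*$ with probability $2^{-s}$. When it does, it omits each other index with probability $1/2$. Jensen's inequality yields
$$\mathbb E\Big[2^{-s}\exp\Big(\tfrac12\sum_{t\notin B^*}\mathbb V_t^r(x^*)\Big)\Big]\le1 .$$
By Markov's inequality, the sum over $t\notin B^*$ is at most $2s\ln2+2\ln(1/\beta)$ with probability at least $1-\beta$. The indices in $B^*$ add at most $s$. ∎

The next lemma passes from past risks to the present one. We will apply it to matrices $L_{ij}\approx g(j-i)$, where $g(h)$ is a risk at time $N+1+h$. Every diagonal entry is then the present risk. The entries to its left are past risks, and those to its right are future risks.

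The case $p=2$ is the elliptical potential argument behind the eluder dimension [20]. Volume growth has also been used to compare a state of a marginally stable system with its predecessors [21]. The case $p=1$ is the one that gives the optimal dependence on $\epsilon$.

**Lemma 2 (Extrapolation).** Let $p\in\{1,2\}$ and $a,b\ge0$. Let $(L_{ij})_{0\le i,j\le n}$ be a real matrix of rank at most $K$ with all $|L_{ij}|\le M$. Suppose that, for every $i$,
$$|L_{ii}|^p\ge a,\qquad\sum_{j<i}|L_{ij}|^p\le b .$$
Then, for every $\delta>0$,
$$\Big(1+\frac a{b+\delta}\Big)^{n+1}\le\Big(1+\frac{(n+1)M^p}{\delta}\Big)^K. \tag{3}$$
In particular, if $a\le1\le b$, then
$$a\le\frac{5Kb}{2(n+1)}\ln\Big(1+\frac{(n+1)M^p}{b}\Big). \tag{4}$$

*Proof.* We may assume $a>0$. Let $v_0,\dots,v_n$ be the columns, and let $E$ be their span, of dimension $k\le K$. The set $D=E\cap[-1,1]^{n+1}$ is a symmetric convex body in $E$, and every $v_j$ lies in $MD$.

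For $p=1$, consider the Minkowski sums
$$Z_j=\delta D+\sum_{l<j}[-v_l,v_l],\qquad 0\le j\le n+1 .$$
On $Z_j$, the $j$th coordinate has absolute value at most $b+\delta$. The $j$th coordinate of $v_j$ has absolute value at least $a$. Hence every line $\{y+uv_j:u\in\mathbb R\}$ meets $Z_j$ in an interval of values of $u$ of length at most $2(b+\delta)/a$. Passing to $Z_{j+1}$ lengthens each nonempty such interval by $2$. By Fubini's theorem in $E$,
$$\operatorname{vol}Z_{j+1}\ge\Big(1+\frac a{b+\delta}\Big)\operatorname{vol}Z_j .$$
Since $Z_0=\delta D$ and $Z_{n+1}\subseteq(\delta+(n+1)M)D$, we obtain (3).

For $p=2$, John's theorem gives a Euclidean norm on $E$ with $\|v\|_\infty\le|v|\le\sqrt k\,\|v\|_\infty$. Work in an orthonormal basis for this norm. The original $j$th coordinate is $\langle w_j,\cdot\rangle$ for some $w_j$ with $|w_j|\le1$. Put $G_j=\delta I+\sum_{l<j}v_lv_l^\top$. Then $w_j^\top G_jw_j\le b+\delta$, and Cauchy–Schwarz gives
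$$a\le\langle w_j,v_j\rangle^2\le(b+\delta)\,v_j^\top G_j^{-1}v_j .$$
Consequently,
$$\frac{\det G_{j+1}}{\det G_j}=1+v_j^\top G_j^{-1}v_j\ge1+\frac a{b+\delta}.$$
Also $\det G_0=\delta^k$ and $\det G_{n+1}\le(\operatorname{tr}G_{n+1}/k)^k\le(\delta+(n+1)M^2)^k$. This proves (3).

For (4), take $\delta=b$ and use $\ln(1+y)\ge4y/5$ on $[0,1/2]$. ∎

When no root lies outside the unit disc, the logarithm can be replaced by a second factor $K$. The following is a discrete form of an inequality of Kós [17], and the filter is squared as in [22]. We use a theorem of Halász [16]: *for every $m\ge1$ there is a polynomial $H_m$ of degree at most $m$ with $H_m(0)=1$, $H_m(1)=0$ and $|H_m|\le e^{2/m}$ on the closed unit disc.*

**Lemma 3.** Let $n\ge8K^2$. Suppose that $g(-n),\dots,g(0)$ satisfies a recurrence of order $K$ with roots $|\lambda_k|\le1$. Then
$$|g(0)|\le\frac{18K^2}{n}\sum_{h=1}^n|g(-h)| .$$

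*Proof.* Put $m=\lfloor n/(2K)\rfloor$, so that $m\ge4K$ and $m\ge2n/(5K)$. Let
$$\phi(u)=1-\prod_{k=1}^KH_m(\lambda_ku).$$
Then $\phi(0)=0$. By Parseval's identity, the sum of the squared moduli of its coefficients is at most
$$e^{4K/m}-1\le(e-1)\frac{4K}m\le\frac{18K^2}n .$$
Write $\phi^2=\sum_{h=1}^n\gamma_hu^h$. Cauchy–Schwarz gives $|\gamma_h|\le18K^2/n$.

The polynomial $1-\phi^2=(1-\phi)(1+\phi)$ equals $\prod_k(1-\lambda_ku)$ times a polynomial of degree at most $n-K$. With $u$ acting as the backward shift, it therefore annihilates $g$ at time $0$. Thus $g(0)=\sum_h\gamma_hg(-h)$. ∎

We can now state the main guarantee.

**Theorem 1.** Let Assumptions 1 and 2 hold, let $\beta\le1/2$, and put $\sigma=3d+2\ln(1/\beta)$. With probability at least $1-\beta$, the following bounds hold simultaneously for all parameters $(n,K,\tau)$, where $\theta=\tau+\sigma/n$:
$$\mathbb V_{N+1}(x^*)\le4K\theta\ln(2+1/\theta)\qquad\text{if Model C holds,} \tag{5}$$
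$$\mathbb V_{N+1}(x^*)\le19K^2\theta\qquad\text{if Model D holds.} \tag{6}$$

*Proof.* By Lemma 1 and Proposition 1, $\sum_{t\le N}\mathbb V_t^r(x^*)\le\sigma$ with probability at least $1-\beta$. The rest of the proof is deterministic and uses only this inequality and $\sigma\ge1$.

Let $U=\{\xi:f(x^*,\xi)>0\}$, which we may assume nonempty. Put $\psi=\mathbf 1_U$ if $r=0$, and $\psi=(1-\operatorname{dist}(\cdot,U)/r)_+$ otherwise. Then $\psi=1$ on $U$, and $\psi(\xi)>0$ implies $x^*\notin\mathcal X^r_\xi$. Hence $g(h)=\int\psi\,d\mathbb P_{N+1+h}$ satisfies
$$0\le g\le1,\qquad g(0)\ge\mathbb V_{N+1}(x^*),\qquad\sum_{h=1}^Ng(-h)\le\sigma .$$

Under Model C, define
$$L_{ij}=\sum_{k=1}^Kz_{N+1-n+j,\,k}\int\psi\,d\mu_{n-i,\,k},\qquad0\le i,j\le n .$$
This matrix has rank at most $K$, and $|L_{ij}-g(j-i)|\le\tau$. Apply (4) with $p=1$, $M=1+\tau$, $a=(g(0)-\tau)_+$ and $b=(n+1)\theta\ge\sigma+n\tau$. Since $\tau\le\theta$, we get
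$$g(0)\le\tau+\tfrac52K\theta\ln(2+1/\theta).$$
As $\tau\le\frac32\theta\ln2$, this gives (5).

Under Model D, (6) is trivial if $n<8K^2$, because its right side then exceeds one. Otherwise apply Lemma 3 to the sequence $\int\psi\,d\mathbb Q_{N+1+h}$. This gives $g(0)\le\tau+18K^2\theta$, and (6) follows. ∎

**Corollary 1 (Sample complexity).** Under the assumptions of Theorem 1, let the environment have order $K$, let $\epsilon\in(0,1)$, and put $\Gamma=K\min\{K,\ln(eK/\epsilon)\}$. For every $r\ge0$, if
$$N\ge20\,\Gamma\,\frac{3d+2\ln(1/\beta)}{\epsilon}, \tag{7}$$
then $\mathbb V_{N+1}(x^*)\le\epsilon$ with probability at least $1-\beta$.

*Proof.* By Proposition 2, both models hold with $\theta=\sigma/N\le\epsilon/(20\Gamma)$. If $\Gamma=K^2$, use (6). Otherwise put $y=eK/\epsilon\ge e$. The right side of (5) increases with $\theta$, so it is at most
$$\frac{\epsilon}{5\ln y}\ln\Big(2+\frac{20}{e}\,y\ln y\Big)\le\epsilon .\qquad∎$$

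**Remark 1 (Look-ahead).** Take $r=0$ and double the sample size in (7). On the same event, $x^*$ has risk at most $\epsilon$ at every time $N+1+h$ with $0\le h\le N/(40\Gamma)$. Indeed, by induction the risks before that time sum to at most $\sigma+h\epsilon\le N\epsilon/(20\Gamma)$, so the deterministic argument applies again.

### B. Non-convex Scenario Problems

Without convexity there is no a priori bound on $s$. As in [5], [7], we use an invariant set found after solving the problem.

**Theorem 2.** Let Assumption 1 hold and let $\beta\le1/2$. With probability at least $1-\beta$, the bounds (5) and (6) hold with
$$\sigma=3|B|+2\ln(1/\beta),$$
simultaneously for all invariant sets $B$ for $[N]$ and all $(n,K,\tau)$.

*Proof.* We have $|B|\ge s$ and $\sigma\ge2\ln2>1$. On the event of Lemma 1, the deterministic part of the proof of Theorem 1 therefore applies to each such $\sigma$. ∎

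This covers mixed-integer problems, such as the control problem with quantized inputs studied in [5], [7].

### C. A Lower Bound for All Methods

A lower bound requires a condition on the cost, since otherwise a method could always return a very conservative decision. We impose only
$$c^\top x\le J_0:=\inf\{c^\top x':x'\in\chi,\ \mathbb V_t(x')=0\text{ for all }t\}.$$
The ordinary scenario solution meets this condition almost surely. The hard instance is the linear covering problem
$$\chi=\Xi=[0,1]^d,\qquad c^\top x=\sum_jx_j,\qquad f(x,\xi)=\max_j(\xi_j-x_j). \tag{8}$$

We first construct an event that is rare in the past and much more likely at time $N+1$.

**Lemma 4.** Let $a\in(0,1/2]$ and $K,N\ge1$. There is a sequence $\pi_t\in[0,1]$, $t\ge1$, such that $(\pi_t)$ and the constant sequences satisfy a common recurrence of order $K$, and
$$\pi_{N+1}=a,\qquad\pi_t\le a\ \text{ for }t\le N,\qquad\sum_{t=1}^N\pi_t\le\frac{48\,aN}{K\min\{K,\ln(1/a)\}} .$$

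*Proof.* Put
$$\ell=\min\{\lceil K/2\rceil,\ 1+\lfloor\log_{36}(1/a)\rfloor\},\qquad m=\lfloor K/(2\ell-1)\rfloor .$$
Then $\ell\ge\frac14\min\{K,\ln(1/a)\}$ and $m\ge K/(4\ell)$. With $T_j$ the Chebyshev polynomials, let
$$F(y)=\sum_{|j|<\ell}\frac{\ell-|j|}{\ell^2}\,T_{|j|}(1-2y).$$
This polynomial has degree $\ell-1$ and $F(0)=1$. It is the Fejér kernel, $F(\sin^2u)=(\sin\ell u)^2/(\ell\sin u)^2$. Hence $0\le F(y)\le\min\{1,1/(\ell^2y)\}$ on $(0,1]$. Since $1\le T_j\le6^j$ on $[1,3]$, we also have $1\le F\le6^{\ell-1}$ on $[-1,0]$.

Define
$$\pi_t=a\,\mathbf 1\{m\text{ divides }N+1-t\}\;F\big(2^{(N+1-t)/N}-1\big)^2 .$$
The argument of $F$ lies in $(0,1]$ for $t\le N$, and in $(-1,0]$ afterwards. Thus $\pi_t\le a$ for $t\le N$, $\pi_{N+1}=a$, and $\pi_t\le36^{\ell-1}a\le1$ for all $t$.

The sequence is a linear combination of the exponentials $(\zeta2^{-j/N})^t$ with $\zeta^m=1$ and $0\le j\le2\ell-2$. There are at most $K$ bases, they include $1$, and they are closed under conjugation. This gives the recurrence.

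Finally, $2^v-1\ge v\ln2$. With $w=N/(m\ell^2\ln2)$,
$$\sum_{t\le N}\pi_t\le a\sum_{i\ge1}\min\{1,(w/i)^2\}\le a\int_0^\infty\min\{1,(w/v)^2\}\,dv=2aw\le\frac{3aN}{m\ell^2}.$$
The bounds on $m$ and $\ell$ finish the proof. ∎

**Theorem 3.** Let $d\ge2$, $\epsilon\le1/10$ and $\beta<1/4$. Consider any method for (8), possibly randomized. Suppose that in every environment of order $K$, with probability at least $1-\beta$, it returns $x\in\chi$ with $\mathbb V_{N+1}(x)\le\epsilon$ and $c^\top x\le J_0$. Then
$$N\ge c_0\,\frac{d+\ln(1/\beta)}{\epsilon}\,K\min\Big\{K,\ln\frac1\epsilon\Big\}.$$

*Proof.* Form $k=\lfloor d/2\rfloor$ disjoint pairs of coordinates. Mark one coordinate of each pair, independently and uniformly. Let $\mathbb Q$ be uniform on the $k$ marked unit vectors. Take $(\pi_t)$ from Lemma 4 with $a=5\epsilon$, and put
$$\mathbb P_t=(1-\pi_t)\delta_0+\pi_t\mathbb Q .$$
This environment has order $K$, and $J_0\le k$.

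Condition on the scenarios and on the output $x$. Suppose that $u\ge k/2$ pairs have not appeared in the data. Their marks are still independent and uniform. We claim that the method fails with conditional probability at least $1/2$.

We may assume $\sum_jx_j\le k$. Let $n_i$ count the pairs in which exactly $i$ coordinates of $x$ equal one. Then $n_2\le n_0$. Hence the number $u_1$ of unseen pairs with exactly one such coordinate is at least $u-2n_0$. With probability at least $1/2$, at least half of these $u_1$ marks are uncovered. In that case at least $n_0+u_1/2\ge k/4$ marks are uncovered, so $\mathbb V_{N+1}(x)\ge a/4>\epsilon$. This proves the claim.

Let $\mu=\sum_{t\le N}\pi_t$ be the expected number of nonzero scenarios. If $\mu\le k/4$, then $u\ge k/2$ with probability at least $1/2$, by Markov's inequality. The failure probability, averaged over the marks, would then be at least $1/4$. Therefore $\mu>k/4$.

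Also, all scenarios are zero with probability at least $e^{-2\mu}$, because $\pi_t\le1/2$ for $t\le N$. Thus $\beta\ge e^{-2\mu}/2$, and so $\mu\ge\frac14\ln(1/\beta)$. Comparing these two lower bounds on $\mu$ with Lemma 4 proves the theorem. ∎

If in addition $\epsilon\le1/K$, then $\ln(eK/\epsilon)\le3\ln(1/\epsilon)$, and Theorem 3 matches Corollary 1. The proof remains valid if the method is told the recurrence. In the worst case, knowing the law therefore saves only a constant factor.

### D. Matching the Optimal Cost

The scenario solution protects against every regime that has occurred, so it can cost more than the CCO optimum at time $N+1$. To match that optimum, we forecast the risks of a finite set of candidates.

Take $r=0$. Let $\mathcal G$ be the set of sequences in $[0,1]^{2N+1}$ that satisfy some recurrence of order $K$. For $N\ge\max\{K,3\}$, Appendix A gives a subset $\mathcal G_0$ that is a $1/N$-net of $\mathcal G$ in the maximum norm, with $\ln|\mathcal G_0|\le CK\ln N$. Given a tolerance $\eta\in(0,1)$, the method has two steps.

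1. For each $B\subseteq[N]$ with $|B|\le d$, put $y_{B,t}=\mathbf 1\{f(x_B,\xi_t)>0\}$. Let $\hat g_B$ minimize $\sum_{t\in[N]\setminus B}(g(t)-y_{B,t})^2$ over $g\in\mathcal G_0$.
2. Return as $\hat x$ the cheapest $x_B$ with $\hat g_B(N+1)\le\epsilon+2\eta/3$. If there is none, return $x^*$.

**Theorem 4.** Let Assumptions 1 and 2 hold, let the environment have order $K$, and let $\beta\le1/2$.

(a) Suppose that $N\ge3$ and
$$N\ge C\,\frac{K\ln N}{\eta^2}\Big((K+d)\ln N+\ln\frac1\beta\Big).$$
Fix any $x^\circ\in\chi$ with $\mathbb V_{N+1}(x^\circ)\le\epsilon$. Then, with probability at least $1-\beta$,
$$c^\top\hat x\le c^\top x^\circ\qquad\text{and}\qquad\mathbb V_{N+1}(\hat x)\le\epsilon+\eta. \tag{9}$$

(b) Let $d\ge2$ and $K\ge3$, and let $\eta$ be below a suitable absolute constant. Suppose that a method achieves (9) for problem (8) with probability at least $7/8$, for all environments of order $K$, all $\epsilon\in[1/4,1/2]$ and all such $x^\circ$. Then $N\ge c_0K(K+d)/\eta^2$.

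*Proof.* Part (b) is proved in Appendix B. For part (a), we show that all forecasts are accurate and that a good candidate exists.

Put $\Lambda=\ln(2(N+1)^d|\mathcal G_0|/\beta)$. Fix $B$ and condition on its scenarios. The sequence $g_B(t)=\mathbb V_t(x_B)$ belongs to $\mathcal G$. For $t\in[N]\setminus B$, the errors $e_t=y_{B,t}-g_B(t)$ are independent and centered, and each has a range of length one. Take inner products and Euclidean norms over these indices. By Hoeffding's inequality and a union bound, with probability at least $1-\beta/2$,
$$\langle e,g-g_B\rangle\le\|g-g_B\|\sqrt{\Lambda/2}\qquad\text{for all }B\text{ and all }g\in\mathcal G_0 .$$

Replacing $g_B$ by its nearest net point raises the sum of squares by at most $2$. The minimality of $\hat g_B$ therefore gives
$$\|\hat g_B-g_B\|^2\le2\langle e,\hat g_B-g_B\rangle+2\le\tfrac12\|\hat g_B-g_B\|^2+\Lambda+2 .$$
Including the indices in $B$, we get
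$$\sum_{t\le N}(\hat g_B(t)-g_B(t))^2\le b:=2\Lambda+4+d .$$

Consider $L_{ij}=(\hat g_B-g_B)(N+1+j-i)$ for $0\le i,j\le N$. Each of the two sequences contributes a matrix whose columns satisfy a recurrence of order $K$, so $L$ has rank at most $2K$. By (4) with $p=2$ and $M=1$,
$$|\hat g_B(N+1)-\mathbb V_{N+1}(x_B)|^2\le\frac{5Kb\ln(N+2)}{N+1}\le\Big(\frac\eta3\Big)^2. \tag{10}$$

Next consider the convex constraint $\tilde f(x,\xi)=f(x,\xi)\,\mathbf 1\{f(x^\circ,\xi)\le0\}$. Its scenario solution is $x_I$, where $I=\{t:f(x^\circ,\xi_t)\le0\}$. We have $c^\top x_I\le c^\top x^\circ$, and $x_I$ is a candidate by Proposition 1. Apply (5) to $\tilde f$ with parameters $(N,K,0)$. With probability at least $1-\beta/2$,
$$\mathbb V_{N+1}(x_I)\le\mathbb V_{N+1}(x^\circ)+\mathbb P_{N+1}(\tilde f(x_I,\xi)>0)\le\epsilon+\eta/3 .$$
By (10), this candidate passes the test in step 2, and every candidate that passes has risk at most $\epsilon+\eta$. ∎

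## IV. Examples

The examples below are analytical. They concern convex problems, with $\sigma$ as in Theorem 1, and all risk bounds hold with probability at least $1-\beta$.

### A. Cycles with Unknown Frequencies

Corollary 1 does not rely on the environment returning to its present state. Take $2k$ atoms, labelled $(l,\pm)$ for $l\in[k]$, with masses
$$\frac{1\pm\cos(\omega_l(N+1-t))}{2k}$$
at time $t$. This environment has order $2k+1$. For independent uniform frequencies in $[0,2\pi]$, Hoeffding's inequality gives $\|\mathbb P_t-\mathbb P_{N+1}\|_0>1/4$ except with probability $e^{-k/8}$, for each $t\le N$.

Thus, whenever $N<e^{k/8}$, some frequencies make every past distribution this far from the target. If the atoms are at least $4r$ apart, every Wasserstein distance to the target is at least $r$, and the bounds of [6], [7] are vacuous. Corollary 1 needs only $N=O(\sigma k\ln(ek/\epsilon)/\epsilon)$.

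### B. Smooth Drift

Suppose that the $k$th differences of $\mathbb P_1,\dots,\mathbb P_{N+1}$ have $\|\cdot\|_r$ at most $\Delta\in(0,1]$. Let $\mathbb Q_t$ be the polynomial in $t$ of degree less than $k$ that agrees with the last $k$ of these distributions. Summing the differences $k$ times gives $\|\mathbb P_t-\mathbb Q_t\|_r\le\Delta n^k$ on $W_n$. Hence Model D holds with parameters $(n,k,\Delta n^k)$ for $k\le n\le N$. For $n<k$, (6) is trivial. Choosing $n=\min\{N,\lfloor(\sigma/\Delta)^{1/(k+1)}\rfloor\}$ gives
$$\mathbb V_{N+1}(x^*)\le19k^2\Big(\frac\sigma N+3\,\sigma^{\frac k{k+1}}\Delta^{\frac1{k+1}}\Big).$$
For $k=1$ this is the square-root rate of learning under drift [11], [12]. The scenario solution attains the rate for every $k$ without knowing $k$ or $\Delta$.

For $r=0$, $d\ge2$ and fixed $k$ and $\beta<1/4$, the rate is optimal. In the proof of Theorem 3, use
$$\pi_t=a\Big(1-\frac{N+1-t}{w}\Big)_+^k\quad(t\le N+1),\qquad w=\frac{\lfloor d/2\rfloor}{4a},\qquad a\le1 .$$
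Then $\mu\le\lfloor d/2\rfloor/4$. So, for some marks, any method has risk at least $a/4$ or cost above $J_0$ with probability at least $1/4$. The $k$th differences are at most $k!\,a/w^k$, which permits $a$ of order $\min\{1,d^{k/(k+1)}\Delta^{1/(k+1)}\}$.

### C. Nonlinear Stochastic Systems

Let $\mathbb P_t=\nu_t\mathsf O$ and $\nu_{t+1}=\nu_t\mathsf T$ for arbitrary Markov kernels $\mathsf T$ and $\mathsf O$. Suppose that
$$\Big\|\nu_t-\sum_{k=1}^Kz_{t,k}\nu^{(k)}\Big\|_0\le\tau$$
for all $t$ and some fixed signed measures $\nu^{(k)}$. Markov kernels do not increase $\|\cdot\|_0$. Model C therefore holds with $\mu_{h,k}=\nu^{(k)}\mathsf T^h\mathsf O$ and the same $\tau$. The error does not accumulate over time.

For instance, let $\nu_t$ be the distribution of the state of
$$X_{t+1}=\Phi(X_t)+w_t\qquad(t\ge0),$$
where the $w_t$ are independent standard Gaussian vectors in $\mathbb R^q$, and $\Phi$ is any measurable map with $|\Phi|\le R$. Each $\nu_t$, $t\ge1$, is a mixture of distributions $\mathcal N(v,I)$ with $|v|\le R$.

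Expand the density of $\mathcal N(v,I)$ relative to $\mathcal N(0,I)$ in Hermite polynomials. The part of degree $j$ has squared $L^2$ norm $|v|^{2j}/j!$, which is at most $2^{-j}$ for $j\ge2eR^2$. Truncating at degree $m=\lceil\max\{2eR^2,2\log_2N\}\rceil$ gives $\tau\le1/N$ and $K=\binom{m+q}q$. For fixed $q$ and $r=0$, (5) yields
$$\mathbb V_{N+1}(x^*)=O\Big(\frac{\sigma\,(R^2+\ln N)^q\ln N}{N}\Big).$$
The bound is uniform in $\Phi$, however slowly the system mixes.

The same bound holds for $\mathbb P_t=\mathcal N(HX_t,I)$, where $X_{t+1}=AX_t$ in $\mathbb R^q$ and $|HX_t|\le R$. Here the truncated expansion of $\mathbb P_{t+h}$ is a polynomial of degree at most $m$ in $X_t$, whose coefficients depend only on $h$. This includes Gaussian noise around a sum of sinusoids.

## V. Conclusion

When the scenario-generating distributions follow a law of order $K$, the size of the drift does not enter the sample complexity. The ordinary scenario approach pays a factor $K\min\{K,\ln(eK/\epsilon)\}$ over the i.i.d. case, and for small $\epsilon$ no method pays less.

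Three questions remain. For $\epsilon>1/K$, our upper and lower bounds can differ by a factor of order $\ln K$. The method of Theorem 4 uses exhaustive search, and we do not know an efficient one with the same guarantee. Finally, all our results assume that the scenarios are independent across time.

## Appendices

### A. A Net for Recurrent Sequences

We use Warren's bound in the form given in [23]: *$m$ real polynomials of degree at most $D$ in $l\le m$ variables realize at most $(8eDm/l)^l$ patterns of signs in $\{-,0,+\}$.*

Each entry $g(t)$ of a sequence in $\mathcal G$ is a polynomial of degree at most $2N+1$ in the $K$ coefficients and the $K$ initial values. Apply the bound to the polynomials $g(t)-i/N$, for $t\in[2N+1]$ and $0\le i\le N$. They realize at most $N^{CK}$ sign patterns. Two sequences in $\mathcal G$ with the same pattern differ by at most $1/N$ in every entry. Choosing one sequence for each pattern that occurs in $\mathcal G$ gives $\mathcal G_0$.

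### B. Proof of Theorem 4(b)

We prove the two terms separately, by the standard second-moment and Assouad arguments. Let $\mathbf e_j$ denote the $j$th unit vector.

*The term $K^2/\eta^2$.* Put $k=\lfloor(K-1)/2\rfloor$. A method can ignore its oldest scenarios, and shifting time preserves the order. It therefore suffices to rule out $N=\lfloor k^2/(8\eta^2)\rfloor$.

For small $\eta$, the integers in $[1,N/2)$ contain $k$ disjoint blocks of a common size $m\ge N/(3k)$. Choose $j_l$ uniformly from block $l$, independently, and put
$$g_t=\frac{2\eta}k\sum_{l=1}^k\cos\frac{2\pi j_l(N+1-t)}N,\qquad\mathbb P_t=\Big(\frac12-g_t\Big)\delta_0+\Big(\frac12+g_t\Big)\delta_{\mathbf e_1}.$$
These environments have order $K$, and so does the one with $g\equiv0$. Take $\epsilon=1/2$. If $g\equiv0$, success requires the output $x=0$. In the other environments this output has risk $1/2+2\eta$ and fails. The data distribution for $g\equiv0$ and the mixture of the other data distributions must therefore be at total variation distance at least $3/4$.

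Let $g'$ be an independent copy of $g$, and let $S$ count the blocks in which their frequencies agree. By orthogonality, $4\sum_{t\le N}g_tg'_t=8N\eta^2S/k^2\le S$. The second moment of the likelihood ratio is
$$\mathbb E\prod_{t\le N}(1+4g_tg_t')\le\mathbb E\,e^S=\Big(1+\frac{e-1}m\Big)^k\le e^{6k^2/N}\le e^{96\eta^2}.$$
The total variation distance is thus at most $\frac12(e^{96\eta^2}-1)^{1/2}$, a contradiction for small $\eta$.

*The term $Kd/\eta^2$.* Now put $k=\lfloor d/2\rfloor$, and draw $\omega$ uniformly from $\{\pm1\}^k$. Let $\mathbb Q_\omega$ give mass $(1+4\eta\omega_i)/(2k)$ to $\mathbf e_{2i-1}$ and mass $(1-4\eta\omega_i)/(2k)$ to $\mathbf e_{2i}$. Set $\mathbb P_t=\mathbb Q_\omega$ if $K$ divides $N+1-t$, and $\mathbb P_t=\delta_0$ otherwise. This environment has period $K$.

Take $\epsilon=1/2-2\eta$. Covering the heavier atom of each pair costs $k$ and has risk $\epsilon$. For an output $x$, let $D_i=\mathbf 1\{x_{2i-1}=1\}-\mathbf 1\{x_{2i}=1\}$. If $x$ costs at most $k$, then
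$$\mathbb V_{N+1}(x)\ge\frac12-\frac{2\eta}k\sum_i\omega_iD_i .$$
Success therefore requires $\frac1k\sum_i\omega_iD_i\ge\frac12$. Hence
$$\frac1k\sum_i\mathbb E[\omega_iD_i]\ge\frac78\cdot\frac12-\frac18=\frac5{16}.$$
Since $|D_i|\le1$, some two sign vectors that differ in one coordinate give data distributions at total variation distance at least $5/16$. At most $N/K$ scenarios depend on $\omega$, and each contributes Kullback–Leibler divergence
$$\frac{4\eta}k\ln\frac{1+4\eta}{1-4\eta}\le\frac{C\eta^2}k .$$
Pinsker's inequality gives $N\ge c_0Kd/\eta^2$. ∎
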